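# The glass threshold of the spherical quantum canyon is discontinuous at ħ = 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $\alpha N$ Gaussian quadratic equations $h_\mu(x)=p_0$ on the sphere $|x|^2=N$, with $0<\alpha<1$, defines a canyon landscape. Call the system glassy when the mean square overlap of two replicas stays positive as $N\to\infty$. A classical particle is not glassy at any positive temperature if $p_0\le p_G=1/(2\sqrt\alpha)$. We ask whether the low-temperature glass threshold of a quantum particle returns to its classical position as $\hbar\to0$, and prove that it does not. For walls of stiffness $1/\epsilon$, the quantum system is glassy at all sufficiently low positive temperatures whenever $\sqrt\alpha\,p_0>\frac15+\frac{16\epsilon\hbar^2}{9\pi^2}$. As $\hbar\to0$ the threshold is therefore at most $\frac25p_G$. We also prove that the inequality gives the exact threshold in the limit $\alpha\to0$ at fixed $\hbar$ and $\epsilon$.

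***Introduction –*** Quantum fluctuations usually melt a glass [1], but they can also create one. Mode coupling theory predicts this for hard spheres [2], and the dynamics of a mean field glass former shows the same effect [3]. Quantum constraint satisfaction problems offer a setting where it can be studied in equilibrium [4,5].

Urbani [6] quantized one such problem, a mean field model of confluent tissues [7] whose zero energy manifold is a high-dimensional canyon. He derived its replica symmetric (RS) equations and located their instability numerically. Extrapolating to $T=0$, he suggested that for moderately small $\hbar$ the glass transition precedes the classical one, by analogy with optimization on a disordered manifold [8].

Here we ask whether this shift disappears with $\hbar$. One might expect so, since the transition lines at positive temperature approach the classical line. We prove that in the spherical model the shift stays finite for every $0<\alpha<1$. Throughout the window $\frac25p_G<p_0\le p_G$ the classical system is liquid at all positive temperatures, whereas for small $\hbar$ the quantum system is glassy when $0<T\le c\hbar^2$. The proof uses neither replicas nor an expansion in $\hbar$.

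The closest rigorous results we know concern the transverse field Sherrington–Kirkpatrick model. Leschke, Manai, Ruder and Warzel [9] proved glass order at weak field. Manai and Warzel found the phase boundary of a version with a self-overlap correction [10] and excluded order at strong field [11]. As discussed in [10], one obstacle is that the self-overlap of a path need not be invariant under imaginary time translations. We get around it by coupling the particle very weakly to oscillators.

Several ingredients are borrowed. Combining a susceptibility bound with a sum rule is the strategy of Dyson, Lieb and Simon [12], and the use of double commutators goes back to Falk and Bruch [13]. Our susceptibility bound comes from the outlier of a spiked Wigner matrix [14]. The constant $16/9\pi^2$ is the known critical coupling of the spherical limit of the quantum rotor glass [15].

***The model –*** Let $S=\{x\in\mathbb R^N:|x|^2=N\}$, $M=\lfloor\alpha N\rfloor$ with $0<\alpha<1$, and $p_0\ge0$. The Hamiltonian on $L^2(S)$ is

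$$H=K+V,\qquad K=-\frac{\hbar^2}2\Delta_S,\qquad V=\frac1{2\epsilon}\sum_{\mu=1}^M\big(h_\mu(x)-p_0\big)^2 .\tag1$$

Here $h_\mu(x)=h_\mu(x,x)$ and $h_\mu(x,x')=x^TW_\mu x'/(2\sqrt N)$. The $W_\mu$ are independent GOE matrices with density proportional to $e^{-N\operatorname{tr}W^2/4}$. Unlike [6] we keep their diagonal entries. The covariance of $h_\mu$ is then exactly $(x\cdot x')^2/2N^2$, the form used in the replica computation.

Draw $x,x'$ independently from the position distribution of the Gibbs state at $T=1/\beta>0$, and set

$$R=\frac{x\cdot x'}N,\qquad \Omega_N=\overline{\langle R^2\rangle}=N^{-2}\,\overline{\|\langle xx^T\rangle\|_{HS}^2}\ \ge\ \frac1N ,$$

where the overline is the disorder average. The model is **liquid** if $\Omega_N\to0$ and **glassy** if $\liminf\Omega_N>0$, as in [9]. The limit $N\to\infty$ is always taken first.

A rotation in the index $\mu$ preserves the law of the matrices. We use it to replace the target $(p_0,\dots,p_0)$ by $\mathbf p=(p_0\sqrt M,0,\dots,0)$, and write

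$$\sigma=\sqrt\alpha\,p_0,\qquad f(x)=\frac{\mathbf p-h(x)}\epsilon,\qquad V=\frac\epsilon2|f|^2 .$$

For $\hbar>0$ the Gibbs state depends on $T,\epsilon,\hbar$ only through $T/\hbar^2$ and $\epsilon\hbar^2$, so we set $\hbar=1$ in the proofs. Constants $C$ do not depend on $N$.

We need two elementary bounds. First, let $\Lambda=\max_{|u|=1}\|\sum_\mu u_\mu W_\mu\|$. For unit vectors $u,v$, the increments of $\sum u_\mu v^TW_\mu v$ are dominated by those of $\sqrt{2/N}\,g\cdot u+2g'\cdot v/\sqrt N$, with $g,g'$ standard Gaussian. The Sudakov–Fernique inequality and Gaussian concentration give

$$\Pr\big(\Lambda>2+\sqrt{2\alpha}+t\big)\le e^{-Nt^2/4}.\tag2$$

On $S$ we have $|h(x,x')|\le\Lambda\sqrt N/2$, $|f|\le C(1+\Lambda)\sqrt N$ and $|\nabla V|\le\Lambda|f|$.

Second, $K$ has eigenvalues $l(l+N-2)/2N\ge l/4$ with multiplicity at most $\binom{N+l-1}l$. Hence

$$1\le\operatorname{Tr}e^{-sK}\le(1-e^{-s/4})^{-N}.\tag3$$

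***The classical phase space –*** The replica method places the classical zero temperature transition at $p_G=1/(2\sqrt\alpha)$ [7]. We need only the liquid side. It follows from a standard second moment argument; see [16] for related computations.

**Proposition 1.** *If $p_0\le p_G$, the classical Gibbs measure is liquid at every $T>0$.*

*Proof.* Let $Z$ be the uniform average of $e^{-\beta V}$ over $S$. Put $s=R^2$, $v=\frac12+\epsilon T$ and $u=s/2v\le s$. Gaussian integration gives

$$\overline{e^{-\beta V(x)-\beta V(x')}}=\overline Z^{\,2}(1-u^2)^{-M/2}\exp\Big[\frac{Mp_0^2}v\,\frac u{1+u}\Big].$$

We have $Mp_0^2/v\le N/2$, and under the uniform measure $R$ has density $O(\sqrt N)(1-s)^{(N-3)/2}$. So the overlap $R$ contributes at most $C\sqrt N(1-s)^{-3/2}e^{N\phi(s)}$ to $\overline{Z^2}/\overline Z^{\,2}$, where

$$\phi(s)=\tfrac12\ln(1-s)-\tfrac\alpha2\ln(1-s^2)+\frac s{2(1+s)},\qquad \phi'(s)=\frac{s\,[2\alpha-3+(2\alpha-1)s]}{2(1-s)(1+s)^2}<0 .$$

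Thus $\overline{Z^2}\le C\sqrt N\,\overline Z^{\,2}$. For each $\eta>0$, the part with $R^2\ge\eta$ is exponentially smaller than $\overline Z^{\,2}$.

In standard Gaussian coordinates, $|\nabla\ln Z|^2\le\beta^2\langle V\rangle/\epsilon\le(\beta/\epsilon)(-\ln Z)$. So $\sqrt{-\ln Z}$ is Lipschitz, uniformly in $N$. The Paley–Zygmund inequality and Gaussian concentration now give $Z\ge e^{-o(N)}\overline Z$ with probability tending to one. Markov's inequality concludes the proof. ∎

***Solution of the quantum model –*** Times live on a circle of length $\beta$. For $\omega\in2\pi T\mathbb Z$ we write $\tilde C(\omega)=\int_0^\beta C(\tau)e^{i\omega\tau}d\tau$. Let $\mathcal C$ be the class of functions

$$C(\tau)=\int\frac{\cosh E(\beta/2-\tau)}{\cosh(E\beta/2)}\,\rho(dE),\qquad \tilde C(\omega)=\int\frac{2E\tanh(E\beta/2)}{E^2+\omega^2}\,\rho(dE),\tag4$$

where $0\le\tau\le\beta$ and $\rho$ is a finite positive measure on $[0,\infty)$. At $E=0$ the second integrand means $\beta1_{\omega=0}$.

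The class is closed under products. For $\omega\ge0$, $\tilde C$ is nonincreasing and $\omega^2\tilde C$ is nondecreasing. Also, $1/(\epsilon+\tilde C)$ is a concave nondecreasing function of $\omega^2$. Indeed, with derivatives taken in $\omega^2$, Cauchy–Schwarz gives $2\tilde C'^2\le\tilde C\tilde C''$.

Let $O$ be a real polynomial in the coordinates. Its thermal autocorrelation $C_O(\tau)=\langle O_\tau O_0\rangle$ lies in $\mathcal C$, by expansion in eigenstates. It is convex on $[0,\beta]$, and $-2C_O'(0^+)=\langle[O,[H,O]]\rangle=\langle|\nabla O|^2\rangle$. Therefore

$$\omega^2\tilde C_O(\omega)\le\langle|\nabla O|^2\rangle,\qquad\langle(O_\tau-O_0)^2\rangle\le\tau\langle|\nabla O|^2\rangle.\tag5$$

**Proposition 2.** *Let $\hbar=1$ and $\sigma,\epsilon,T>0$. If the model is not glassy, there are $\lambda>0$, $m\in\mathbb R$ and $q\in\mathcal C$ with $q(0)=1$ such that, with $D=q^2/2$ and $G=1/(\epsilon+\tilde D)$,*

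$$\sigma=\lambda\,[\epsilon+\tilde D(0)],\tag6$$

$$\frac1{\tilde q(\omega)}=\omega^2+m-\lambda^2\tilde q(\omega)+\alpha T\sum_\nu\tilde q(\nu)G(\omega-\nu),\tag7$$

$$\lambda\tilde q(0)\le1,\qquad\omega^2\tilde q(\omega)\le1.\tag8$$

*Moreover, with $b=\lambda\tilde q$ and $\psi=b+b^{-1}-2$,*

$$\psi(\omega)/\omega^2\ \text{ is nonincreasing on the positive Matsubara frequencies.}\tag9$$

Equations (6) and (7) are the RS equations of [6], and $\lambda\tilde q(0)\le1$ is the replicon condition found there. Here they are derived from the vanishing of the overlap.

*Proof.* We work along a subsequence on which $\Omega_N\to0$, and extract further subsequences freely.

*Step 1: a weak bath.* Let $\mathbb P$ be the joint law of the matrices and the periodic Feynman–Kac path $x_t$. Put $Q(s,t)=x_s\cdot x_t/N$. For $k=1,\dots,N$, let $\kappa_k$ be the positive kernel with $\tilde\kappa_k=1/(\omega^2+k^2)$, and set

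$$\Psi_k=\frac12\iint\kappa_k(s-t)Q(s,t)\,ds\,dt\in\Big[0,\frac\beta{2k^2}\Big].$$

Let $L=\sqrt{\ln(1/\Omega_N)}\to\infty$. For $L_k\in[L,2L]$, define the probability measure $d\mathbb P^*\propto e^{\sum L_k\Psi_k}d\mathbb P$. Then $\partial_{L_k}\mathbb E^*\Psi_k=\operatorname{Var}^*\Psi_k$. Averaging over the $L_k$, as is usual for generic perturbations [17], we can choose them so that

$$\sum_k\operatorname{Var}^*\Psi_k\le\beta/L.\tag{10}$$

The density $d\mathbb P^*/d\mathbb P$ is at most $e^{2\beta L}=\Omega_N^{-o(1)}\le N^{o(1)}$. Exponentially unlikely events therefore remain so, and $\Lambda$ has bounded moments under $\mathbb P^*$. Also

$$\mathbb E^*\big[(1+\Lambda)^2\langle R^2\rangle\big]\to0,\tag{11}$$

where $\langle\cdot\rangle$ is still the unperturbed Gibbs average.

Given the matrices, the law of the path under $\mathbb P^*$ is the $x$-marginal of the thermal path measure $\langle\cdot\rangle_*$ of $H^*=K+H_0+U$. Here $y_k\in\mathbb R^N$, $\gamma_k=\sqrt{L_k/N}$, and

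$$H_0=\frac12\sum_k\big(-\Delta_{y_k}+k^2|y_k|^2-kN\big),\qquad U=V-x\cdot Y,\qquad Y=\sum_k\gamma_ky_k .$$

This follows by integrating out the $y_k$. Conditionally on the path $x$, they are independent Gaussian processes with means $\gamma_k\,\kappa_k*x$ and covariances $\kappa_k$. Since $\kappa_k(0)\le C/k$,

$$\langle|y_k|^2\rangle_*\le CN,\qquad\langle|Y|^2\rangle_*\le CL\ln N=o(N).\tag{12}$$

The bounds (5) also hold for $H^*$. The function $q_N(\tau)=\mathbb E^*Q(\tau,0)$ lies in $\mathcal C$, and $-2q_N'(0^+)=1-1/N$. Its measures $\rho$ in (4) are therefore tight. So we may assume that $q_N\to q\in\mathcal C$ uniformly, with $q(0)=1$ and $\omega^2\tilde q\le1$.

*Step 2: the self-overlap becomes deterministic and translation invariant.* Let $\xi(t,s)=Q(t,s)-q(t-s)$. We claim that

$$\sup_{s,t}\mathbb E^*\xi(t,s)^2\to0.\tag{13}$$

The oscillators convert a two-time quantity into an equal-time observable. Take $O=x\cdot y_k/(N\gamma_k)$. The conditional mean of $O_t$ given the path $x$ is

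$$X_k(t)=\int\kappa_k(s-t)Q(t,s)\,ds .$$

By (12), $\langle|\nabla O|^2\rangle_*\le C/L$. So (5) and Jensen's inequality give $\mathbb E^*(X_k(t)-X_k(0))^2\le C/L$. The time average of $X_k$ is $2T\Psi_k$, which concentrates by (10). Hence, for each fixed $k$,

$$\int\kappa_k(s-t)\,\xi(t,s)\,ds\to0\quad\text{in }L^2(\mathbb P^*).\tag{14}$$

On $[0,\beta]$, $\kappa_k(\tau)$ is proportional to $\cosh k(\beta/2-\tau)$. An even function orthogonal to every $\kappa_k$ is thus orthogonal to every $e^{k\tau}$, and it vanishes by the Weierstrass theorem. Since $|\xi|\le2$, we may replace $\kappa_k(\tau)$ in (14) by $\cos(2\pi Tn\tau)$.

Let $\xi_{a,b}=\xi_{b,a}$ be the Fourier coefficients of $\xi$. Fix $j\in\mathbb Z$ and put $d_n=\xi_{j-n,n}$. The $j$-th Fourier coefficient in $t$ of (14) gives $d_n+d_{-n}\to0$. By symmetry $d_{-n}=d_{n+j}$, so

$$d_n+d_{n+j}\to0 .$$

For $j=0$ this says $d_n\to0$. For $j\ne0$, the coefficients $d_n,d_{n+j},d_{n+2j},\dots$ have asymptotically equal norms, while $\sum_n|d_n|^2\le4$. Again $d_n\to0$.

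Finally, (5) gives $\mathbb E^*|Q(s,t)-Q(s',t)|^2\le|s-s'|$. So $\xi$ is equicontinuous in $L^2(\mathbb P^*)$, and Fejér approximation yields (13).

*Step 3: the forces.* Define

$$A_\mu=N^{-3/2}\int f_\mu(x_r)\,x_rx_r^T\,dr .$$

The gradient in $W_\mu$ of the logarithm of the density of $\mathbb P^*$ is $-\frac N2(W_\mu-A_\mu+\langle A_\mu\rangle)$. The last term comes from the unperturbed partition function. By stationarity,

$$\sum_\mu\|\langle A_\mu\rangle\|_{HS}^2=\beta^2\Big\langle\frac{f(x)\cdot f(x')}NR^2\Big\rangle,$$

which tends to zero in $L^1(\mathbb P^*)$ by (11). Integration by parts therefore gives

$$\sum_\mu\mathbb E^*\operatorname{tr}\big[(W_\mu-A_\mu)B_\mu\big]=\frac2N\sum_{\mu,E}\mathbb E^*\,\partial_{\mu,E}\operatorname{tr}(EB_\mu)+o(1).\tag{15}$$

Here $E$ runs over an orthonormal basis of symmetric matrices, and $\partial_{\mu,E}$ differentiates $W_\mu$ in the direction $E$. The formula holds for smooth $B_\mu$ with polynomially bounded derivatives and $\mathbb E^*\sum\|B_\mu\|_{HS}^2=O(1)$. In each application, (13) lets us replace $Q$ by $q$, with errors uniform in the times.

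Put $\lambda_t=f_1(x_t)/\sqrt N$ and $\phi_s=\sigma-\epsilon\lambda_s-\int D(s-r)\lambda_r\,dr$. Apply (15) with $B_1=\phi_s\,x_sx_s^T/N$ and all other $B_\mu=0$. The left side is $2\mathbb E^*\phi_s^2+o(1)$ and the derivative term is $O(1/N)$. Thus $\phi_s\to0$ in $L^2$. Since $\epsilon+\tilde D\ge\epsilon$, we obtain $\lambda_t\to\lambda$ in $L^2$, where $\lambda>0$ is the constant defined by (6).

By (5) we may assume that $\mathbb E^*f(x_s)\cdot f(x_0)/N$ converges uniformly to some $c(s)$. Now apply (15) with $B_\mu=f_\mu(x_0)x_tx_s^T/(2N^{3/2})$. It gives

$$J(s,t):=\lim\frac{\mathbb E^*f(x_0)\cdot h(x_s,x_t)}N=\frac12\int q(s-r)q(t-r)c(r)\,dr-\frac\alpha{2\epsilon}q(s)q(t).$$

Since $h=\mathbf p-\epsilon f$, we also have $J(s,s)=\sigma\lambda-\epsilon c(s)$. Comparing Fourier transforms,

$$\tilde c(\omega)-\alpha/\epsilon=\beta\lambda^21_{\omega=0}-\alpha G(\omega).$$

Therefore $F(t):=\lim\mathbb E^*\nabla V(x_0)\cdot x_t/N=-2J(0,t)$ is even and satisfies

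$$\tilde F(\omega)=\tilde q(\omega)\Big[-\lambda^2\tilde q(\omega)+\alpha T\sum_\nu\tilde q(\nu)G(\omega-\nu)\Big].\tag{16}$$

*Step 4: the equation of motion.* Multiplication by $x_i$ changes the degree of a spherical harmonic by $\pm1$. Inserting the eigenvalues of $K$ gives

$$[K,[K,x]]=\frac{Kx+xK}N+\frac{(N-1)(N-3)}{4N^2}\,x .$$

Also, $[U,[K,x]]$ is the tangential part of $\nabla_xU$. Hence

$$[H^*,[H^*,x]]+\frac{[H^*,x]}N=\nabla V-Y+\hat m\,x,\qquad\hat m=\frac{2K-x\cdot\nabla_xU}N+\frac{(N-1)(N-3)}{4N^2}.\tag{17}$$

We check that $\mathbb E^*\langle\hat m^2\rangle_*\le C$. Integrating out the bath and using (3), we find $|\ln\operatorname{Tr}e^{-sH^*}|\le CN(1+\Lambda)^2$ for $s=\beta/2,\beta,3\beta/2$. Jensen's inequality applied to $\cosh(\beta H^*/2)$ then gives $\langle H^{*2}\rangle_*\le CN^2(1+\Lambda)^4$. The operators $K$ and $H_0$ commute and are nonnegative, so $\langle K^2\rangle_*\le\langle(H^*-U)^2\rangle_*$. With (12) this proves the bound, and we may assume $\mathbb E^*\langle\hat m\rangle_*\to m$.

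For $0<\tau\le\beta/2$, write

$$\frac1N\sum_ix_ie^{-\tau H^*}x_i=q(\tau)e^{-\tau H^*}+\Xi .$$

Cauchy–Schwarz for the Hilbert–Schmidt operators $e^{-\beta H^*/2}\hat m$ and $\Xi\,e^{-(\beta/2-\tau)H^*}$ gives

$$\frac{|\operatorname{Tr}(e^{-(\beta-\tau)H^*}\hat m\,\Xi)|}{\operatorname{Tr}e^{-\beta H^*}}\le\langle\hat m^2\rangle_*^{1/2}\,\langle\xi(0,\tau)\,\xi(\tau,2\tau)\rangle_*^{1/2}.$$

The expectation of the right side tends to zero by (13). Thus (17) and (12) imply $q_N''=mq+F+o(1)$, uniformly on $(0,\beta/2]$.

Integrate against $2\cos\omega\tau$, using $q_N'(0^+)\to-\frac12$ and $q_N'(\beta/2)=0$. The result is $1-\omega^2\tilde q=m\tilde q+\tilde F$. Together with (16), this proves $\tilde q>0$ and (7).

*Step 5: the eigenmodes of $W_1$.* For non-real $\zeta$, let $\mathsf R=(\zeta-W_1)^{-1}$ and $u_N(s)=\mathbb E^*x_s^T\mathsf Rx_0/N$. Let $g(\zeta)=\int\rho_{sc}(w)\,dw/(\zeta-w)$, where $\rho_{sc}$ is the semicircle density on $[-2,2]$, so that $\zeta=g+1/g$.

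Apply (15) with $B_1=\mathsf Rx_0x_s^T/N$ and all other $B_\mu=0$. Since $\sum_EE\mathsf RE=\frac12(\operatorname{tr}\mathsf R+\mathsf R)$,

$$\zeta u_N-q-\lambda\,q*u_N=g\,u_N+o(1),\qquad\text{so}\qquad\tilde u_N(\omega)\to\frac{\tilde q(\omega)\,g(\zeta)}{1-b(\omega)g(\zeta)}.\tag{18}$$

Let $(w_i,v_i)$ be the eigenpairs of $W_1$. Then $\tilde u_N(\omega)$ is the Stieltjes transform of the positive measure

$$\varrho_{N,\omega}=\frac1N\,\mathbb E^*\sum_i\tilde C_{v_i\cdot x}(\omega)\,\delta_{w_i},$$

with autocorrelations computed for $H^*$. Its limit $\varrho_\omega$ is supported in $[-2,2]$, because $\|W_1\|\to2$. If $b>1$, then (18) has a pole at $\zeta=b+1/b>2$, which is impossible. This completes (8).

Stieltjes inversion shows that $\varrho_\omega$ has density $\rho_{sc}(w)/[\lambda(\psi(\omega)+2-w)]$ on $(-2,2)$. By (4), the measures $\omega^2\varrho_{N,\omega}$ are nondecreasing in $\omega>0$, and so are their limits. Hence $(\psi(\omega)+2-w)/\omega^2$ is nonincreasing for every $|w|<2$. Letting $w\uparrow2$ gives (9). ∎

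***Results on the quantum model –*** We restore $\hbar$ in the statements of the theorems and define

$$p_Q=\frac1{\sqrt\alpha}\Big(\frac15+\frac{16\,\epsilon\hbar^2}{9\pi^2}\Big).$$

**Theorem 1.** *For $0<\alpha<1$ and $\delta>0$ there is $c=c(\alpha,\delta)>0$ with the following property. For all $\hbar,\epsilon>0$, the model is glassy whenever $p_0\ge(1+\delta)p_Q$ and $0<T\le c\hbar^2$.*

**Theorem 2.** *For $\hbar,\epsilon>0$ and $0<\delta<1$ there are $\alpha_0,T_0>0$ such that the model is liquid whenever $0<\alpha<\alpha_0$, $p_0\le(1-\delta)p_Q$ and $0<T<T_0$.*

Let $p_c(\hbar)$ be the infimum of the $p_0$ at which the model is glassy for all sufficiently low $T>0$, with $\hbar=0$ denoting the classical model. Proposition 1 and the two theorems give

$$p_c(0)\ge p_G,\qquad\limsup_{\hbar\downarrow0}p_c(\hbar)\le\frac25\,p_G,\qquad\lim_{\alpha\to0}\frac{p_c(\hbar)}{p_Q}=1\quad(\hbar>0\text{ fixed}).$$

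Quantum fluctuations thus lower the threshold whenever $\epsilon\hbar^2<27\pi^2/160\simeq1.67$. At the value $\alpha=1/4$ studied in [6], $p_G=1$ while $p_Q\simeq0.4+0.36\,\epsilon\hbar^2$.

To see where $2/5$ comes from, note that $T\sum_\omega b=\lambda$. By Parseval's identity, (6) becomes

$$\sigma=\epsilon\lambda+\frac12\,\frac{\sum_\omega b^2}{\sum_\omega b}.\tag{19}$$

A classical particle has only the mode $\omega=0$, and the ratio can reach $1$ before stability fails. A quantum particle spreads over many frequencies, and (9) then caps the ratio near $2/5$. The next two lemmas make this precise in terms of the static weight $\theta=T\tilde q(0)\in(0,1)$.

**Lemma 3.** *Every solution as in Proposition 2 satisfies*

$$\sigma\le\frac15+\frac7{10}\,\theta+\frac{16\,\epsilon}{9\pi^2(1-\theta)^2}.$$

*Proof.* We have $\sqrt\psi=\varphi(b)$, where $\varphi(y)=(1-y)/\sqrt y$ decreases on $(0,1]$. Interpolate $\sqrt\psi$ linearly between Matsubara frequencies, and extend $b$ by this relation. On $(0,\infty)$, $\sqrt\psi$ is nondecreasing. By (9) each linear piece has nonnegative intercept, so $\sqrt\psi/\omega$ is nonincreasing.

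By (8), $\psi\ge\omega^2/\lambda-2$ at Matsubara frequencies. Letting $\omega\to\infty$ and using monotonicity gives $\sqrt\psi\ge|\omega|/\sqrt\lambda$ everywhere.

Let $n(y)$ be the length of $\{\omega\in\mathbb R:b(\omega)\ge y\}$. The preceding facts show that $n(y)/\varphi(y)$ is nonincreasing on $(0,1)$ and at most $2\sqrt\lambda$. Since $\int_0^1\varphi=\frac43$ and $\int_0^12y\varphi=\frac8{15}$,

$$\int\Big(b^2-\frac25b\Big)d\omega=\int_0^1\Big(2y-\frac25\Big)n(y)\,dy\le\frac{n(1/5)}{\varphi(1/5)}\int_0^1\Big(2y-\frac25\Big)\varphi(y)\,dy=0 .$$

Likewise $\int b\,d\omega\le\frac83\sqrt\lambda$.

For a nonnegative even function that is nonincreasing in $|\omega|$, the sum $T\sum_\omega$ and the integral $\int d\omega/2\pi$ differ by at most $T$ times its value at zero. Here $Tb(0)^2\le Tb(0)=\lambda\theta$. Hence

$$T\sum_\omega b^2\le\lambda\Big(\frac25+\frac75\theta\Big),\qquad\lambda(1-\theta)\le\frac4{3\pi}\sqrt\lambda .$$

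Insert both bounds in (19). ∎

It remains to show that the constraints cannot pin the particle and keep $\theta$ positive. This is where $\alpha<1$ is used. The argument is an infrared divergence of Mermin–Wagner type [18].

**Lemma 4.** *For fixed $\alpha<1$, $\theta\to0$ as $T\to0$, uniformly over $\epsilon$, $\sigma$ and all solutions as in Proposition 2.*

*Proof.* Suppose that $\theta$ stays bounded below along a sequence with $T\to0$. Then $\tilde q(0)\to\infty$. The probability measures $P=T\sum_\nu\tilde q(\nu)\delta_\nu$ are tight by (8). Pass to a weak limit $P_\infty$, which has an atom $a=P_\infty(\{0\})>0$. Below, fixed frequencies are rounded down to the Matsubara grid.

Fix $\omega>0$ and $0<\eta<\frac12$. In $\tilde D(\omega)=\frac T2\sum_\nu\tilde q(\nu)\tilde q(\omega-\nu)$, keep only the two disjoint ranges $|\nu|\le\eta\omega$ and $|\omega-\nu|\le\eta\omega$. Monotonicity of $\tilde q$ and $\omega^2\tilde q$ gives

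$$\tilde D(\omega)\ge P([-\eta\omega,\eta\omega])\,\frac{\tilde q(\omega)}{(1+\eta)^2}.$$

Since $\eta$ is arbitrary,

$$\limsup G(\omega)\tilde q(\omega)\le1/a.\tag{20}$$

Because $D\in\mathcal C$, $G$ is a positive, nondecreasing, concave function of $\omega^2$. So $G(\nu)/\nu^2$ is nonincreasing in $|\nu|$, and

$$\tfrac12\big[G(\nu+\omega)+G(\nu-\omega)\big]-G(\nu)\le G\big(\sqrt{\nu^2+\omega^2}\big)-G(\nu)\le\min\Big\{G(\omega),\frac{\omega^2G(\nu)}{\nu^2}\Big\}.$$

Subtract (7) at frequency zero from (7) at $\omega$, and use $\lambda^2\tilde q(0)\le1/\tilde q(0)$:

$$\frac1{\tilde q(\omega)}\le\omega^2+\frac2{\tilde q(0)}+\alpha\int\min\Big\{G(\omega),\frac{\omega^2G(\nu)}{\nu^2}\Big\}P(d\nu).\tag{21}$$

Choose $a<a'<a/\alpha$. We claim that the integral is eventually at most $a'G(\omega)+C\omega^2$, with $C$ independent of $\omega$. If $a=1$ this is immediate.

If $a<1$, fix $\omega_1>0$ with $P_\infty([-\omega_1,\omega_1])<a'$. Then $\tilde q(\omega_1)$ stays bounded below, since otherwise $\tilde q(\nu)\le\tilde q(\omega_1)\max(1,\omega_1^2/\nu^2)$ would force $P_\infty=\delta_0$. By (20), $G(\omega_1)$ is bounded. Splitting the integral at $|\nu|=\omega_1$ proves the claim.

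Now (20) and (21) give

$$\liminf\tilde q(\omega)\ge\frac{1-\alpha a'/a}{(1+C)\,\omega^2}\qquad\text{for every }\omega>0 .$$

For small $\omega$ this contradicts $\omega\tilde q(\omega)/\pi\le P([-\omega,\omega])\le1$. ∎

*Proof of Theorem 1.* Set $\hbar=1$. If the model is not glassy, Proposition 2 provides a solution. For $T\le c(\alpha,\delta)$, Lemma 4 makes $\theta$ so small that Lemma 3 gives $\sigma<(1+\delta)\big(\frac15+\frac{16\epsilon}{9\pi^2}\big)$, whatever the value of $\epsilon$. This contradicts $p_0\ge(1+\delta)p_Q$. ∎

*Proof of Theorem 2.* We compare $H$ with a convex model on $\mathbb R^N$. Set $\hbar=1$, $\sigma_*=\frac15+\frac{16\epsilon}{9\pi^2}$ and $\mathcal F(A)=-T\ln\operatorname{Tr}e^{-\beta A}$. We repeatedly use the Peierls–Bogoliubov inequality $\mathcal F(A+B)\le\mathcal F(A)+\langle B\rangle_A$. By compactness it suffices to treat a neighborhood of a fixed $\sigma\in[0,\sigma_*)$.

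*Step 1: the convex model.* On $m\ge2|\lambda|$ consider the strictly concave function

$$\Phi(m,\lambda)=\frac12\int\sqrt{m-\lambda w}\,\rho_{sc}(w)\,dw-\frac m2+\sigma\lambda-\frac\epsilon2\lambda^2 .$$

Its stationarity equations are

$$\int\frac{\rho_{sc}(w)\,dw}{2\sqrt{m-\lambda w}}=1,\qquad\sigma=\epsilon\lambda+\int\frac{w\,\rho_{sc}(w)\,dw}{4\sqrt{m-\lambda w}} .$$

Given $\lambda/m\in[0,\frac12]$, the first equation fixes the scale. The right side of the second then runs continuously from $0$ to $\sigma_*$, since at $\lambda/m=\frac12$ one finds $\lambda=16/9\pi^2$ and an integral equal to $\frac15$. Thus $\Phi$ has an interior maximizer with $m_1>2\lambda_1\ge0$.

Let $\Phi_*(m)=\max_\lambda\Phi(m,\lambda)$, attained at $\lambda(m)$. Choose $\ell>\ell'>\lambda_1$, $d>0$ and a closed interval $I$ around $m_1$ such that, for $m\in I$ and small $\alpha$,

$$|\lambda(m)|<\ell',\qquad m\ge(2+2\sqrt\alpha)\ell+2d .$$

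By (2) we may assume $\Lambda\le2+2\sqrt\alpha$. For $x\in\mathbb R^N$ and $l\in\{\ell',\ell\}$, put $u(x)=|f(x)|/\sqrt N$ and

$$V_l=\max_{|z|\le l\sqrt N}\Big[z\cdot(\mathbf p-h)-\frac\epsilon2|z|^2\Big]=V-\frac{\epsilon N}2(u-l)_+^2,$$

$$H_{m,l}=-\frac12\Delta+V_l+\frac m2(|x|^2-N).$$

The potential of $H_{m,l}$ is a maximum of quadratic functions with Hessian at least $2d$, so it is uniformly convex.

Fix $\eta>0$. For small $\alpha$ and $T$, with probability tending to one,

$$|\mathcal F(H_{m,l})-N\Phi_*(m)|\le\eta N\qquad(m\in I,\ l=\ell',\ell).\tag{22}$$

For the lower bound, take $z=(\lambda(m)\sqrt N,0,\dots,0)$. This leaves independent oscillators with frequencies at least $\sqrt{2d}$.

For the upper bound, use $V_l\le V$ and take the ground state of those oscillators as a trial state. Stationarity in $\lambda$ makes the linearization of the first constraint exact up to $o(N)$. For $\mu\ge2$, $h_\mu$ has bounded variance in this state, and its mean is a centered Gaussian function of $W_\mu$ with variance $O(1/N)$. These constraints cost at most $C\alpha N+o(N)$.

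Trial states on a finite grid make the upper bound uniform in $m$. Since $V_l/N$ is Lipschitz in $\sigma$, (22) also holds for all nearby $\sigma$.

*Step 2: its Gibbs state.* If $\eta$ is small, (22) forces $m\mapsto\mathcal F(H_{m,\ell})$ to have a maximum inside $I$. Let $H_\flat$ be the operator at that maximum. Then $\langle|x|^2\rangle_\flat=N$.

We use the following result of Brascamp and Lieb [19]. If a potential is $\frac d2|x|^2$ plus a convex function, its thermal position density is that of the oscillator times a log-concave function. It therefore satisfies a Poincaré inequality with a constant depending only on $d$ and $\beta$.

With $r=|x|$, it follows that $r-\sqrt N$ has bounded moments and $\operatorname{Var}_\flat u=O(1/N)$. The result also applies to the even operators $H_\flat-\frac{sd}2(v\cdot x)^2$ with $|v|=1$ and $0\le s\le1$. Integrating over $s$ gives

$$\mathcal F\big(H_\flat-\tfrac d2(v\cdot x)^2\big)\ge\mathcal F(H_\flat)-C.\tag{23}$$

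By (22) and Peierls–Bogoliubov, $\langle V_\ell-V_{\ell'}\rangle_\flat\le2\eta N$. On the set $u\ge(\ell+\ell')/2$ we have $V_\ell-V_{\ell'}\ge\epsilon N(\ell-\ell')^2/8$. So if $32\eta<\epsilon(\ell-\ell')^2$, the median of $u$ is below $\ell$. The variance bound then gives

$$\langle V-V_\ell\rangle_\flat=O(1).\tag{24}$$

*Step 3: back to the sphere.* Write $\hat x=\sqrt Nx/r$. In polar coordinates, $-\frac12\Delta$ is unitarily equivalent to

$$-\frac12\partial_r^2+\frac{(N-1)(N-3)}{8r^2}+\frac N{r^2}K .$$

Restrict to states whose radial factor is a fixed smooth bump supported in $[\sqrt N,\sqrt N+1]$. The min–max principle gives

$$\mathcal F\big(H_\flat-\tfrac d2(v\cdot x)^2\big)\le\mathcal F\big(H-\tfrac d2(v\cdot x)^2\big)+\frac N8+C\sqrt N.\tag{25}$$

For the converse, consider the following operator, with a Dirichlet condition at $r=0$:

$$H_\sharp=-\frac12\partial_r^2+\frac N{r^2}K+V(\hat x)+\frac N8+\sqrt N\,(r-\sqrt N)^2 .$$

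The moment bounds, (24) and $\langle r^{-2}\rangle_\flat\ge1/N$ give $\langle H_\sharp-H_\flat\rangle_\flat\le C\sqrt N$.

Let $\Theta(s)=\ln\operatorname{Tr}e^{-\beta(sK+V)}$. It is convex and nonincreasing, and by (3) it lies between $-CN$ and $-N\ln(1-e^{-\beta s/4})$. Hence $\Theta(N/r^2)\le\Theta(1)+C\sqrt N\,|r-\sqrt N|$. The Golden–Thompson inequality, applied to $-\frac12\partial_r^2$ and the rest of $H_\sharp$, gives

$$\operatorname{Tr}e^{-\beta H_\sharp}\le\frac{e^{-\beta N/8}}{\sqrt{2\pi\beta}}\int_0^\infty e^{\Theta(N/r^2)-\beta\sqrt N(r-\sqrt N)^2}dr\le e^{\Theta(1)-\beta N/8+C\sqrt N}.$$

Therefore

$$\mathcal F(H_\flat)\ge\mathcal F(H_\sharp)-C\sqrt N\ge\mathcal F(H)+\frac N8-C\sqrt N.\tag{26}$$

Combining (23), (25) and (26), we obtain for every unit vector $v$

$$\tfrac d2\langle(v\cdot x)^2\rangle\le\mathcal F(H)-\mathcal F\big(H-\tfrac d2(v\cdot x)^2\big)\le C\sqrt N .$$

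With probability tending to one, $\langle R^2\rangle\le\|\langle xx^T\rangle\|/N\le C/\sqrt N$. Since $R^2\le1$, the model is liquid. ∎

***Conclusions and perspectives –*** The early glass transition suggested in [6] is real, and its distance from the classical one does not vanish with $\hbar$. The temperature range in Theorem 1 does not depend on the stiffness of the walls. This points to motion along the canyon floor as the cause. At temperatures of order $\hbar^2$ the path spreads along the floor and must satisfy the constraints at all imaginary times, which a liquid can do only for a smaller target.

Several questions remain. We have located the threshold exactly only for $\alpha\to0$ at fixed $\hbar$. At fixed $\alpha$ the value $\frac25p_G$ is an upper bound, and we expect the true limit to follow from (6)–(8) at $\epsilon=0$ and $T\to0$. Our theorems establish a nonzero overlap at each small positive temperature. They do not determine its size as $T\to0$, or the full replica symmetry breaking predicted in [6]. It would also be interesting to know whether the jump survives in quantized tissue models in finite dimension.
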